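# Leakage and Precision Trade-Offs in Federated Learning with Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation shows a federated server only the average of the client updates. How much do these averages reveal over a whole training run? The existing mutual information bound covers one local step and grows linearly in the number of rounds $T$. We determine the worst-case leakage of methods with $K$ local steps on quadratic models in dimension $d$. Suppose each average carries Gaussian noise of arbitrarily small variance $\sigma^2$, and let $b\approx\log(T/\sigma^2)$. We prove that the leakage, summed over all clients, is $O(d^2b^2\log(1+K/b))$, even if the server picks models and learning rates adaptively. FedAvg with a linearly decaying learning rate attains this bound. For full-batch clients we also find the leading constant: the worst-case leakage is asymptotic to $d^2Kb/4$ when $K\ll b$, and to $d^2b^2\log(K/b)/(8\pi^2)$ when $K\gg b$. These results give matching thresholds on the number of clients needed to resist reconstruction and membership inference. The guarantee extends to mini-batches taken in a fixed order, but provably fails under reshuffling.

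## 1 Introduction

In federated learning, a server trains a model by repeatedly averaging updates that clients compute on their own data. In FedAvg (McMahan et al., 2017) and FedProx (Li et al., 2020), an update consists of many local gradient steps. Individual updates can reveal training examples (Zhu et al., 2019), and for least squares they can reveal the client's optimal model (Driouich et al., 2022). Secure aggregation (Bonawitz et al., 2017) responds by disclosing only the average update.

Averages also leak. A server can isolate clients by sending them different models (Pasquini et al., 2022), or by exploiting changes in participation (Lam et al., 2021; So et al., 2023). Marchand et al. (2023) attack aggregated updates of networks with a dense first layer, and Ngo et al. (2024) study membership inference from a single aggregate. These attacks do not tell us how much protection remains.

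Elkordy et al. (2023) asked how much information the aggregates of an entire run carry about one client's dataset. For FedSGD with $n$ identically distributed clients and sufficiently regular mini-batch noise, they proved a bound of order $dT/n$. For FedAvg and FedProx they give only experiments. We know of no earlier result that determines how the leakage depends on the number of local steps.

Two features of these methods make the question difficult. First, clients reuse their data. Later rounds largely repeat earlier ones, so a sum of per-round bounds can be far too large.

Second, local steps are nonlinear in the data. On quadratic losses, an average of full gradients depends only on the pooled loss. After $K$ steps, the average involves the first $K$ powers of every client's Hessian, and each learning rate mixes these powers differently. A parameter count therefore suggests that $K$ steps leak $K$ times as much as one step.

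**Contributions.** We show that this count is right only while $K$ is below the precision $b$ of the transcript. Past that point, further steps add only logarithmically to the leakage.

1. We bound the total leakage by $O(d^2b^2\log(1+K/b))$, which is polylogarithmic in $T$, $K$ and $1/\sigma$. The clients may have arbitrary, different data distributions, and the server may be adaptive.
2. We give a matching attack on FedAvg with linear learning rate decay. For full-batch clients, the leading constants agree when $K\ll b$ and when $K\gg b$.
3. We determine, up to a constant factor, how many clients are needed to defeat client-level membership inference.
4. We show that growth linear in $T$ is unavoidable if clients reshuffle their data each round, or if the losses are only smooth and convex.

Both the upper and the lower bound use one estimate on Gram matrices of bounded analytic functions. For the lower bound we apply it to a dual family, whose pairing with the FedAvg updates is almost exactly a Cauchy matrix.

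**Notation.** Logarithms are natural unless a base is shown, and $I(\cdot\,;\cdot)$ is mutual information. The Euclidean and operator norms are both written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. The eigenvalues of a symmetric matrix $G$ are $\mu_1(G)\ge\mu_2(G)\ge\dots\ge\mu_{\min}(G)$. We write $(x,1)$ for the vector $x$ with a 1 appended.

**Mutual Information and Differential Privacy.** Like Elkordy et al. (2023), we measure privacy by mutual information, which is an average-case notion and is weaker than differential privacy. Our model differs from theirs. They rely on mini-batch noise and add none, whereas we fix the batches and add a noise floor. This floor may be far too small to give any useful differential privacy. It only keeps a real number from carrying infinitely many bits.

## 2 Problem Setup

There are $n$ clients with random datasets $D_1,\dots,D_n$. Up to a constant, the loss of a model $x\in\mathbb R^d$ on an example $z$ is
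$$f(x;z)=\tfrac12x^\top B_zx-u_z^\top x .$$

**Assumption 1.** Every example satisfies $0\preceq B_z\preceq I$ and $\|u_z\|\le1$.

**Assumption 2.** The datasets $D_1,\dots,D_n$ are independent.

Assumption 1 covers least squares with features and labels bounded by one. Assumption 2 allows different distributions across clients, and any dependence within a client.

### 2.1 Securely Aggregated Local Update Methods

We use the parametrization of Charles and Konečný (2021), extended to step-dependent learning rates. Let $A_{i,k}$ and $u_{i,k}$ be the averages of $B_z$ and $u_z$ over the batch that client $i$ uses in step $k$. Given a model $x$, the client sets $x^{(1)}=x$ and computes, for $k=1,\dots,K$,
$$g_k=A_{i,k}x^{(k)}-u_{i,k}+\alpha(x^{(k)}-x),\qquad x^{(k+1)}=x^{(k)}-\gamma_kg_k .$$
Its update is $\Delta_i(x)=\sum_k\theta_kg_k$. The hyperparameters satisfy $\alpha\ge0$, $0\le\gamma_k\le(1+\alpha)^{-1}$ and $|\theta_k|\le1$.

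*Table 1: Common choices of hyperparameters.*

| Method | Hyperparameters |
|---|---|
| FedSGD | $K=1$ |
| FedAvg | $\alpha=0$, $\gamma_k=\theta_k=\gamma$ |
| FedProx | $\alpha>0$, $\gamma_k=\theta_k=\gamma$ |
| First-order MAML (Finn et al., 2017) | $\alpha=0$, $\gamma_k=\gamma$, $\theta=(0,\dots,0,1)$ |

In round $t=1,\dots,T$, the server sends all clients the same hyperparameters and the same model $x_t$, with $\|x_t\|\le1$. It may choose them using past observations and its own coins, which are independent of the data. It then observes
$$y_t=\frac1n\sum_{i=1}^n\Delta_i(x_t)+\rho_t+\sigma\xi_t. \tag{1}$$
Here $0<\sigma\le1$, and the $\xi_t\sim\mathcal N(0,I)$ are fresh and hidden from the server. The term $\rho_t$ allows for rounding. It is any function of the data and the past with $\|\rho_t\|\le\sigma/\sqrt T$.

We treat two settings.

- **(I) Full batch.** Every step uses the whole dataset, so $A_{i,k}=A_i$ and $u_{i,k}=u_i$. The server may change all hyperparameters in every round.
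- **(II) Single shuffle.** Each client fixes a sequence of $K$ mini-batches before training and reuses it in every round. We regard this sequence as part of $D_i$. The method is FedAvg or FedProx with fixed $\alpha$, and the server may change $\gamma$ in every round.

Let $J\le T$ bound the number of distinct hyperparameter choices in a run. The *transcript* $\mathcal T$ consists of the server's coins and $y_1,\dots,y_T$. We define the *leakage* as
$$\Lambda:=\sum_{i=1}^nI(D_i;\mathcal T),$$
so the average client leaks $\Lambda/n$. Our bounds are stated in terms of
$$b:=\log\frac{2^{10}d^2K^4T}{\sigma^2},\qquad \Lambda_*:=d^2b^2\log\Big(1+\frac Kb\Big).$$

## 3 Local Update Methods as Linear Channels

The average update is nonlinear in the data, but it is linear in $K$ matrices that stay fixed during training. All proofs are in the appendices.

**Lemma 1.** *There are matrices $W_1,\dots,W_K$ that depend only on the data, and a vector $c\in\mathbb R^K$ that depends only on the hyperparameters, such that*
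$$\frac1n\sum_i\Delta_i(x)=\sum_{k=1}^Kc_kW_k\,(x,1).$$
*The $W_k$ lie in a fixed subspace $\mathcal W\subseteq\mathbb R^{d\times(d+1)}$ of dimension $p$, and the following hold.*

- *In setting (I), $p=d(d+3)/2$, $\|c\|\le K$, and $W_k=\frac1n\sum_i(I-A_i)^{k-1}[A_i,\,-u_i]$.*
- *In setting (II), $p=d(d+1)$, $c_k=1-(1-\gamma(1+\alpha))^k$, and $\sum_k\|W_k\|_F^2\le16K^2(d+1)$.*

For equal learning rates, the expansion in setting (I) comes from the formula of Charles and Konečný (2021, Theorem 1), which writes a client's update as a polynomial in $A_i$ applied to its gradient.

By Lemma 1, the transcript is an adaptively designed linear regression with unknown parameter $(W_k)$. Let $c_t$ be the vector used in round $t$, and set $C:=\sum_tc_tc_t^\top$. The next lemma is the Gaussian mixture bound from Bayesian online regression (Kakade and Ng, 2004), adapted to this model.

**Lemma 2.** *Let $G\succeq0$ be a deterministic $K\times K$ matrix. Suppose $W_k=\sum_l(G^{1/2})_{kl}V_l$ almost surely, where the $V_l\in\mathcal W$ are functions of the data and $\mathbb E\sum_l\|V_l\|_F^2\le1$. Then*
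$$\Lambda\le1+\frac p2\,\mathbb E\log\det\big(I+2\sigma^{-2}G^{1/2}CG^{1/2}\big).$$

Since $C$ has rank at most $\min\{J,K\}$, this already gives the usual parametric rate of $\frac12\log T$ per parameter (Clarke and Barron, 1990). For large $K$, however, most of these parameters are invisible.

## 4 Leakage of Local Update Methods

### 4.1 Eigenvalue Decay

In setting (I), we will take $G$ to be a Gram matrix of polynomials in a Hessian eigenvalue. In setting (II), $C$ is a Gram matrix of polynomials in the learning rate. Both variables range over a real interval, while the polynomials stay bounded on a complex disc. This forces the eigenvalues to decay.

**Lemma 3.** *Let $\delta>0$. Let $h_1,\dots,h_m$ be analytic near the disc $\{|1-z|\le1+\delta\}$ and real on $[0,1]$, with $\sum_k|h_k|^2\le B$ on the disc. Let $H$ be their Gram matrix under any probability measure on $[0,1]$. Then for $0\le j<m$,*
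$$\mu_{j+1}(H)\le4B\exp\Big(-\frac{\pi^2j}{\log(4+8/\delta)}\Big).$$

The proof uses Zolotarev's rational functions, as do the bounds of Beckermann and Townsend (2017) for Hankel and Cauchy matrices.

### 4.2 Upper Bounds

**Theorem 1.** *In either setting, for every server and every $\tau>0$,*
$$\Lambda\le1+\frac p2\min\Big\{Jb,\ \ Kb,\ \ \beta+\frac{\beta^2}{2\pi^2}\log\Big(4+\frac{8K}\tau\Big)\Big\},\qquad\beta:=b+2\tau+2 .$$
*In particular, $\Lambda=O(\Lambda_*)$. If $K/b\to\infty$, then $\Lambda\le(1+o(1))\,p\,b^2\log(K/b)/(4\pi^2)$.*

The bound does not depend on $n$, so adding clients dilutes a fixed amount of information.

To make this operational, give an attacker the transcript together with either $D_i$ or an independent copy of $D_i$. The *membership advantage* $\mathrm{Adv}_i$ is the largest gap between the true and false positive rates of a test that tells the two cases apart.

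**Corollary 1.** $\frac1n\sum_i\mathrm{Adv}_i\le\sqrt{\Lambda/(2n)}=O\big(\sqrt{\Lambda_*/n}\big)$.

### 4.3 Matching Attacks

Our attacks use clients that hold one least-squares example each, so they apply in both settings. Suppose the example has features $\sqrt\lambda\,v$ with $\|v\|=1$, and label zero. Its FedAvg update is
$$\Delta(x)=\varphi_\lambda(\gamma)\,vv^\top x,\qquad\varphi_\lambda(\gamma):=1-(1-\gamma\lambda)^K. \tag{2}$$
Clients with different $\lambda$ respond differently as the learning rate decays. The next lemma measures how well these responses can be separated.

**Lemma 4.** *Let $\Gamma$ be the Gram matrix of $\varphi_{\lambda_1},\dots,\varphi_{\lambda_r}$ in $L^2[0,1]$.*

*(a) If $r=K$ and $\lambda_j=j/K$, then $\det\Gamma\ge e^{-5K^2}$.*

*(b) Let $K\ge70$ and $2\log K\le s\le K/8$. Set $r=\lceil\frac s{\pi^2}\log\frac K{4s}\rceil$ and $\lambda_j=e^{-\pi^2(j-1)/s}$. Then $\mu_{\min}(\Gamma)\ge e^{-2s}/(16K^4)$, and for every $0<\tau\le K/2$,*
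$$\log\det\Gamma\ge-rs+\frac{\pi^2r(r-1)}{2\log(4+8K/\tau)}-r\big(6\tau+\log(256K^3)\big).$$

Geometric grids of this kind are familiar from the resolution limit of Laplace inversion (McWhirter and Pike, 1978; Ostrowsky et al., 1981). We state the attacks in the following asymptotic regime.

**Assumption 3.** We have $d\to\infty$, $\log(ndK)=o(b)$ and $\rho_t=0$. The server is of one of two types.

- An *honest* server draws $x_1$ uniformly from the unit sphere and lets $x_{t+1}$ be the projection of $x_t-y_t$ onto the unit ball. Here we require $\log(1/\sigma)=o(b)$, so that $b\sim\log T$.
- A *probing* server draws each $x_t$ independently and uniformly from the unit sphere. Here we require $T\ge d^3K^4$.

By *linear decay* we mean that round $t$ uses the learning rate $1-(t-1)/T$.

**Theorem 2.** *Suppose Assumption 3 holds and the clients run FedAvg with linear decay. There is an integer $M=\Omega(\Lambda_*)$ and a choice of independent datasets with the following property. Each of $\min\{n,M\}$ clients has a dataset determined by a uniform secret bit, and all these bits can be recovered from $\mathcal T$ with probability $1-o(1)$. Moreover,*
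$$M\log2\ge(1-o(1))\cdot\begin{cases}\dfrac{d^2Kb}4&\text{if }K=o(b),\\[2mm]\dfrac{d^2b^2\log(K/b)}{8\pi^2}&\text{if }K/b\to\infty.\end{cases}$$
*With the constant learning rate $\gamma=1$, recovery holds for every $K$ with some $M$ satisfying $M\log2\ge(1-o(1))\,d^2b/4$.*

By Fano's inequality, these instances have $\Lambda\ge(1-o(1))\min\{n,M\}\log2$. In setting (I) we have $p\sim d^2/2$, so all three constants agree with Theorem 1. The attack consists of one least-squares fit followed by back-substitution.

The clients in Theorem 2 have different distributions. Corollary 1 gives the right threshold even when they share one.

**Theorem 3.** *Suppose Assumption 3 holds and the clients run FedAvg with linear decay.*

*(a) If $n=o(\Lambda_*)$, there are i.i.d. datasets for which $\mathrm{Adv}_i=1-o(1)$ for every $i$.*

*(b) If $n=o(\Lambda_*/b)$, this already holds when each client's features are $\sqrt\lambda\,v$, where $v$ is uniform on $\{\pm d^{-1/2}\}^d$ and $\lambda$ is independent and uniform on a suitable geometric grid.*

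## 5 Comparing Training Protocols

Theorems 1 and 2 let us compare protocols by their worst-case leakage.

*Table 2: Worst-case leakage of full-batch clients under Assumption 3, with $n\ge M$. Explicit constants are exact up to a factor $1+o(1)$.*

| Protocol | Leakage $\Lambda$ |
|---|---|
| FedSGD | $d^2b/4$ |
| FedAvg, $\gamma=1$, any $K$ | $d^2b/4$ |
| FedAvg, linear decay, $K=o(b)$ | $d^2Kb/4$ |
| FedAvg, linear decay, $K=\Theta(b)$ | $\Theta(d^2b^2)$ |
| FedAvg, linear decay, $K/b\to\infty$ | $d^2b^2\log(K/b)/(8\pi^2)$ |

**Impact of Learning Rate Decay.** At a constant client learning rate, local steps do not increase the worst-case leakage. Decay multiplies it by a factor of order $b\log(1+K/b)$. Decaying the *server* learning rate, or adding server momentum, changes only the models $x_t$ and leaves $J=1$.

**Proximal Updates and Hyperparameter Search.** In setting (I), the server may vary $2K+1$ hyperparameters adaptively. In the worst case, this reveals no more, to leading order, than running FedAvg with linear decay when $K\ll b$ or $K\gg b$. For other $K$ it gains at most a constant factor.

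**Comparing Single Shuffle to Reshuffling.** One might expect fresh mini-batch randomness to improve privacy. However, it also lets each round measure a different part of the data. Non-quadratic losses allow the same thing.

**Proposition 1.** *Let $d\ge2$. In each of the following cases there is an instance with $1/\sigma$ polynomial in $n,d,T$ and $\Lambda\ge(d-1)T/50$.*

*(a) Assumptions 1 and 2 hold, and clients run FedAvg with $\gamma=1$ and $K=T$, making one pass over their data in a fresh random order each round.*

*(b) Clients run full-batch FedSGD on convex, 1-smooth losses, and the server chooses the models.*

If the clients in (a) shuffled only once, Theorem 1 would give $\Lambda=O(d^2\log^3(ndT))$. The two sampling schemes are therefore exponentially far apart in their dependence on $T$.

## 6 Limitations and Discussion

Our guarantee concerns quadratic losses with fixed batches, and Proposition 1 shows that neither restriction can simply be dropped. We also require stateless clients, full participation, and a common broadcast. Counting coordinates gives a leakage bound of order $dTb$, so Theorem 1 is informative once $T$ exceeds about $d\min\{J,\,b\log(1+K/b)\}$.

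The upper bound holds for all parameter values, but the lower bounds are asymptotic. For an honest server they need $T$ superpolynomial in $n$, $d$ and $K$. For a probing server they need only polynomially many rounds, provided $\sigma$ is superpolynomially small. They show that the guarantee cannot be improved, and we do not claim that the attacks are practical.

Two constants remain undetermined. One is in the crossover regime $K=\Theta(b)$. The other is in setting (II), where our upper and lower bounds differ by a factor of two.

## References

- L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.
- B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.
- K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.
- Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.
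- B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*, 1990.
- I. Driouich, C. Xu, G. Neglia, F. Giroire, and E. Thomas. Local model reconstruction attacks in federated learning and their uses. arXiv:2210.16205, 2022.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis, and S. Avestimehr. How much privacy does federated learning with secure aggregation guarantee? *PoPETs*, 2023.
- C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
- S. Kakade and A. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.
- M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi, and M. Mitzenmacher. Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix. *ICML*, 2021.
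- T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.
- T. Marchand et al. SRATTA: Sample re-attribution attack of secure aggregation in federated learning. *ICML*, 2023.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- J. G. McWhirter and E. R. Pike. On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. *J. Phys. A*, 1978.
- K.-H. Ngo, J. Östman, G. Durisi, and A. Graell i Amat. Secure aggregation is not private against membership inference attacks. *ECML PKDD*, 2024.
- N. Ostrowsky, D. Sornette, P. Parker, and E. R. Pike. Exponential sampling method for light scattering polydispersity analysis. *Optica Acta*, 1981.
- D. Pasquini, D. Francati, and G. Ateniese. Eluding secure aggregation in federated learning via model inconsistency. *CCS*, 2022.
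- J. So, R. E. Ali, B. Güler, J. Jiao, and S. Avestimehr. Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning. *AAAI*, 2023.
- L. Zhu, Z. Liu, and S. Han. Deep leakage from gradients. *NeurIPS*, 2019.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

**Setting (I).** We have $g_1=A_ix-u_i$ and $g_{k+1}=(I-\gamma_k(A_i+\alpha I))g_k$. Hence $\Delta_i(x)=Q(A_i)(A_ix-u_i)$, where
$$Q(\lambda)=\sum_{k=1}^K\theta_k\prod_{l<k}\big(1-\gamma_l(\lambda+\alpha)\big).$$
Define $c$ by $Q(\lambda)=\sum_{k=1}^Kc_k(1-\lambda)^{k-1}$. This gives the stated expansion. The first $d$ columns of each $W_k$ form a symmetric matrix, so we may take $p=d(d+3)/2$.

Each factor in $Q$ equals $(1-\gamma_l(1+\alpha))+\gamma_l(1-\lambda)$, which has modulus at most one when $|1-\lambda|=1$. Thus $|Q|\le K$ on that circle, and Parseval's identity gives $\|c\|\le K$.

**Setting (II).** Put $s=\gamma(1+\alpha)$ and $\tilde A_k=(A_{i,k}+\alpha I)/(1+\alpha)$, so that $0\preceq\tilde A_k\preceq I$. Then
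$$x^{(k+1)}=(I-s\tilde A_k)x^{(k)}+s\,\frac{u_{i,k}+\alpha x}{1+\alpha},\qquad\Delta_i(x)=x-x^{(K+1)}.$$
The average update is therefore $W(s)(x,1)$, where $W$ is a real matrix polynomial of degree at most $K$ with $W(0)=0$.

Let $s$ be complex with $|1-s|\le1$, and let $\|x\|\le1$. The matrix $I-s\tilde A_k$ is normal. Its eigenvalues are convex combinations of $1$ and $1-s$, so its norm is at most one. The additive term has norm at most 2. Hence $\|W(s)(x,1)\|\le2K+2\le4K$.

Taking $x=0$ and $x=\pm e_a$ shows that every column of $W(s)$ has norm at most $4K$. Write $W(s)=W_0-\sum_{k=1}^KW_k(1-s)^k$. Parseval's identity gives $\sum_{k\ge1}\|W_k\|_F^2\le16K^2(d+1)$. Finally, $W(0)=0$ forces $W_0=\sum_{k\ge1}W_k$, so $W(s)=\sum_{k\ge1}(1-(1-s)^k)W_k$. ∎

### A.2 Proof of Lemma 2

Let $D=(D_1,\dots,D_n)$. By independence and the chain rule,
$$I(D;\mathcal T)=\sum_iI(D_i;\mathcal T,D_1,\dots,D_{i-1})\ge\Lambda.$$
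Condition on the server's coins, so that the transcript reduces to $y=(y_1,\dots,y_T)$. Identify $\mathcal W^K$ isometrically with $\mathbb R^{Kp}$, and write $V=(V_l)$.

By Lemma 1, $y_t=L_tV+\rho_t+\sigma\xi_t$ for a linear map $L_t$ determined by $y_1,\dots,y_{t-1}$. Since $\|(x_t,1)\|^2\le2$,
$$\sum_tL_t^\top L_t\preceq2\,(G^{1/2}CG^{1/2})\otimes I_p. \tag{3}$$

For $w\in\mathbb R^{Kp}$, let $P_w$ be the density of $y$ under the model $y_t=L_tw+\sigma\xi_t$. Let $\bar P$ be the mixture of the $P_w$ over $w\sim\mathcal N(0,I)$. For fixed $y$, the function $-\log P_w(y)$ is quadratic in $w$. Evaluating the Gaussian integral gives
$$-\log\bar P(y)=\min_w\Big\{-\log P_w(y)+\tfrac12\|w\|^2\Big\}+\tfrac12\log\det\Big(I+\sigma^{-2}\sum_tL_t^\top L_t\Big).$$

Let $P(y\mid D)$ be the true conditional density. For any density $\bar P$ we have $I(D;y)\le\mathbb E\log(P(y\mid D)/\bar P(y))$. Choosing $w=V$ in the minimum yields
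$$I(D;y)\le\mathbb E\log\frac{P(y\mid D)}{P_V(y)}+\tfrac12\mathbb E\|V\|^2+\tfrac12\mathbb E\log\det\Big(I+\sigma^{-2}\sum_tL_t^\top L_t\Big).$$
As $\xi_t$ is independent of $\rho_t$, the first term equals $\sum_t\mathbb E\|\rho_t\|^2/(2\sigma^2)\le1/2$. The second is at most $1/2$. Apply (3) to the third, and average over the coins. ∎

### A.3 Proof of Lemma 3

We use the following classical fact about Zolotarev's problem (see Beckermann and Townsend, 2017, Section 3). For $L>1$ and $j\ge1$, there are $\eta_1,\dots,\eta_j\in[1,L]$ such that
$$\max_{\eta\in[1,L]}\ \prod_{l=1}^j\Big(\frac{\eta-\eta_l}{\eta+\eta_l}\Big)^2\le4\exp\Big(-\frac{\pi^2j}{\log(4L)}\Big). \tag{4}$$

The case $j=0$ of the lemma is immediate, so let $j\ge1$. The map $\eta(z)=(2+\delta-z)/(\delta+z)$ sends the disc to the right half-plane. It sends $[0,1]$ to $[1,L]$ with $L=1+2/\delta$. Hence
$$Z(z)=\prod_{l=1}^j\frac{\eta(z)-\eta_l}{\eta(z)+\eta_l}$$
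is analytic on the disc, has modulus one on its boundary, and has $j$ zeros, all in $[0,1]$.

Consider the real vectors $w$ for which $h=\sum_kw_kh_k$ vanishes at these zeros, counted with multiplicity. They form a subspace of codimension at most $j$. For such $w$, the quotient $h/Z$ is analytic, and the maximum principle gives $|h|^2\le B\|w\|^2|Z|^2$ on the disc. Therefore $w^\top Hw\le B\|w\|^2\max_{[0,1]}Z^2$. The claim follows from (4) and the Courant–Fischer theorem. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Let $\ell=\log(4+8K/\tau)$ and $F=2\sigma^{-2}G^{1/2}CG^{1/2}$. In each setting we choose a $G$ that satisfies the hypothesis of Lemma 2 and for which
$$\mu_1(F)\le e^b-1,\qquad\mu_{j+1}(F)\le e^{b+2\tau-\pi^2j/\ell}. \tag{5}$$

**Setting (I).** Write $A_i=\sum_{a=1}^d\lambda_{ia}P_{ia}$, where the $P_{ia}$ are rank-one orthogonal projections that sum to $I$. Let $h(\lambda)=((1-\lambda)^{k-1})_{k=1}^K$. Then
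$$(W_k)_k=\frac1n\sum_{i,a}h(\lambda_{ia})\otimes P_{ia}[A_i,-u_i].$$
Each matrix $P_{ia}[A_i,-u_i]$ lies in $\mathcal W$ and has squared Frobenius norm at most 2.

Let $\nu$ be the law of $\lambda_{ia}$ when the data are random and $(i,a)$ is uniform. Set $H=\int hh^\top d\nu$ and $G=2d^2KH$. Almost surely, every $h(\lambda_{ia})$ lies in the range of $H$. We may therefore define $V$ by applying $(G^+)^{1/2}$ to $(W_k)_k$, where $G^+$ is the pseudoinverse. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E\|V\|^2\le2d^2\int h^\top G^+h\,d\nu=\frac{\operatorname{rank}H}K\le1 .$$

Since $C\preceq TK^2I$, we have $F\preceq4d^2K^3T\sigma^{-2}H$. Also $\mu_1(H)\le K$, and Lemma 3 applies to $H$ with $\delta=\tau/K$ and $B=Ke^{2\tau}$. This proves (5).

**Setting (II).** By Lemma 1 we may take $G=16K^2(d+1)I$. The matrix $C/T$ is the Gram matrix of the functions $1-(1-z)^k$ under the empirical law of the values $\gamma(1+\alpha)\in[0,1]$ used in the run. Thus $\mu_1(C/T)\le K$, and Lemma 3 applies with $\delta=\tau/K$ and $B=4Ke^{2\tau}$. Since $512(d+1)K^3\le2^{10}d^2K^4$, we again get (5).

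**Summing the eigenvalues.** The rank of $F$ is at most $\min\{J,K\}$, so $\log\det(I+F)\le\min\{J,K\}\,b$.

Next let $\beta_0=b+2\tau$. We use $\log(1+e^x)=\max\{x,0\}+\log(1+e^{-|x|})$, where the last term integrates to $\pi^2/6$ over $\mathbb R$. By (5),
$$\log\det(I+F)\le\log(1+e^{\beta_0})+\frac\ell{\pi^2}\int_0^\infty\log(1+e^{\beta_0-x})\,dx\le\beta+\frac\ell{\pi^2}\Big(\frac{\beta_0^2}2+\frac{\pi^2}6\Big)\le\beta+\frac{\ell\beta^2}{2\pi^2}.$$
Lemma 2 now gives the main bound.

To obtain $\Lambda=O(\Lambda_*)$, use the term $Kb$ when $K\le b$, and take $\tau=b$ otherwise. If $K/b\to\infty$, then $b\ge4\log K\to\infty$. Taking $\tau=b/\log(K/b)$ then gives $\beta\sim b$ and $\ell\sim\log(K/b)$. This proves Theorem 1.

For Corollary 1, note that $\mathrm{Adv}_i$ is the total variation distance between the law of $(D_i,\mathcal T)$ and the product of its marginals. Pinsker's inequality gives $\mathrm{Adv}_i\le\sqrt{I(D_i;\mathcal T)/2}$. Averaging over $i$ and applying Jensen's inequality completes the proof. ∎

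## B Proof of Lemma 4

### B.1 Part (a)

We have $\varphi_\lambda(\gamma)=\sum_{k=1}^K(-1)^{k+1}\binom Kk\lambda^k\gamma^k$. Let $H$ be the Gram matrix of $\gamma,\dots,\gamma^K$ in $L^2[0,1]$. Then $\det\Gamma\ge(\det[\lambda_j^k])^2\det H$.

The Vandermonde formula gives $\det[\lambda_j^k]=\prod_{k=1}^Kk!/K^k\ge e^{-K^2}$.

The $L^2$ distance from $\gamma^k$ to the polynomials of lower degree is the norm of the monic shifted Legendre polynomial. This norm equals $\binom{2k}k^{-1}(2k+1)^{-1/2}\ge4^{-k}$. Hence $\det H\ge4^{-K(K+1)}\ge e^{-3K^2}$, and the claim follows. ∎

### B.2 Part (b)

The hypotheses imply $s\ge8$, $r\le K$ and $\lambda_r\ge4s/K$. Write $h=\pi^2/s$.

**A dual family.** Define
$$\psi_l(\gamma)=(K+1)\lambda_l(1+\gamma\lambda_l)^{-K-2},\qquad X_{jl}=\int_0^1\varphi_{\lambda_j}\psi_l\,d\gamma .$$
Differentiating $\big(\frac{1-\gamma\lambda}{1+\gamma\lambda_l}\big)^{K+1}$ in $\gamma$ shows that, for $\lambda\in[0,1]$,
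$$\int_0^1(1-\gamma\lambda)^K\psi_l(\gamma)\,d\gamma=\frac{\lambda_l}{\lambda+\lambda_l}\Big(1-\Big(\frac{1-\lambda}{1+\lambda_l}\Big)^{K+1}\Big).$$
Subtracting the case $\lambda=\lambda_j$ from the case $\lambda=0$ gives
$$\Big|X_{jl}-\frac{\lambda_j}{\lambda_j+\lambda_l}\Big|\le(1+\lambda_l)^{-K-1}\le2^{-K\lambda_l}\le2^{-4s}.$$
Conjugating by a diagonal matrix, we may write
$$\big[\lambda_j^{-1/2}X_{jl}\lambda_l^{1/2}\big]_{j,l}=S+E,\qquad S_{jl}=\frac{\sqrt{\lambda_j\lambda_l}}{\lambda_j+\lambda_l}=\frac12\operatorname{sech}\frac{h(j-l)}2 .$$
Since $s\ge2\log K$, the error satisfies $\|E\|\le K^{3/2}2^{-4s}\le e^{-s}/2$.

**The Cauchy matrix.** The matrix $S$ is Toeplitz. By Poisson summation, its symbol at $\vartheta\in[-\pi,\pi]$ is
$$\frac\pi h\sum_{k\in\mathbb Z}\operatorname{sech}\frac{\pi(\vartheta+2\pi k)}h\ge\frac\pi he^{-\pi^2/h}\ge e^{-s}.$$
Hence $\mu_{\min}(S)\ge e^{-s}$ and $\|S^{-1}E\|\le1/2$.

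Cauchy's determinant formula gives $\det S=2^{-r}\prod_{j<l}\tanh^2(h(l-j)/2)$. The function $-\log\tanh(x/2)$ is decreasing, and its integral over $(0,\infty)$ is $\pi^2/4$. Therefore
$$\det S\ge2^{-r}\exp\Big(-\frac{2r}h\cdot\frac{\pi^2}4\Big)=2^{-r}e^{-rs/2}.$$
It follows that
$$|\det X|\ge4^{-r}e^{-rs/2},\qquad\|X^\top w\|\ge\frac{e^{-s}}{2\sqrt K}\|w\|\quad\text{for all }w\in\mathbb R^r. \tag{6}$$

**The smallest eigenvalue.** On $[0,1]$ we have $|\psi_l|\le2K$. By Cauchy–Schwarz, $\|X^\top w\|^2\le4K^3\,w^\top\Gamma w$. Together with (6), this gives $\mu_{\min}(\Gamma)\ge e^{-2s}/(16K^4)$.

**The determinant.** Let $\Psi$ be the Gram matrix of the $\psi_l$ in $L^2[0,1]$. On the disc $|1-\gamma|\le1+\tau/K$ we have $\operatorname{Re}\gamma\ge-\tau/K\ge-1/2$. Hence on this disc,
$$|\psi_l(\gamma)|\le2K(1-\tau/K)^{-K-2}\le2Ke^{3\tau}.$$
Lemma 3 with $B=4K^3e^{6\tau}$ gives
$$\det\Psi\le(16K^3e^{6\tau})^r\exp\Big(-\frac{\pi^2r(r-1)}{2\log(4+8K/\tau)}\Big).$$

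Finally, apply the Cauchy–Schwarz inequality to $\varphi_{\lambda_1}\wedge\dots\wedge\varphi_{\lambda_r}$ and $\psi_1\wedge\dots\wedge\psi_r$. This gives $(\det X)^2\le\det\Gamma\det\Psi$. Substituting (6) and the bound on $\det\Psi$ completes the proof. ∎

## C Proofs of Theorems 2 and 3

Fix $\lambda_1,\dots,\lambda_r\in(0,1]$ with $\Gamma\succ0$. Each client belongs to a group $j$ and holds features $\sqrt{\lambda_j}\,v_i$ with $\|v_i\|=1$ and label zero. We also allow idle clients, whose features are zero. Define
$$M_j=\frac1n\sum_{i\text{ in group }j}v_iv_i^\top .$$

Write $\Gamma=R^\top R$, where $R$ is upper triangular with positive diagonal. Then $\varphi_{\lambda_j}=\sum_{m\le j}R_{mj}q_m$ for orthonormal polynomials $q_1,\dots,q_r$ of degree at most $K$. In this appendix, $\gamma_t$ denotes the learning rate of round $t$. By (1) and (2),
$$y_t=\sum_{m=1}^rq_m(\gamma_t)N_mx_t+\sigma\xi_t,\qquad N_m:=\sum_{j\ge m}R_{mj}M_j. \tag{7}$$

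### C.1 Estimating the Coefficients

**Lemma 5.** *Under Assumption 3 and linear decay, there is a deterministic $\varepsilon=e^{-b/2+o(b)}$ such that the least-squares estimates in (7) satisfy $\sum_m\|\hat N_m-N_m\|_F^2\le\varepsilon^2$ with probability $1-o(1)$. This holds uniformly over the datasets.*

*Proof.* Fix the data, and let $\mathcal F_t$ be generated by $x_1,\dots,x_t,\xi_1,\dots,\xi_{t-1}$. We first show that
$$\mathbb E[x_tx_t^\top\mid\mathcal F_{t-1}]\succeq\kappa I, \tag{8}$$
where $\kappa=1/d$ for the probing server and $\kappa=\sigma^2/(100d)$ for the honest one.

Only the honest case with $t\ge2$ needs an argument. There $x_t=w/\max\{1,\|w\|\}$ with $w=\bar w-\sigma\xi_{t-1}$. The vector $\bar w$ is $\mathcal F_{t-1}$-measurable, and $\|\bar w\|\le1$ by (2). For a unit vector $v$, we have $|v^\top w|\ge\sigma/2$ with conditional probability at least $0.61$. We also have $\|w\|\le3\sqrt d$ with conditional probability at least $3/4$. When both events occur, $(v^\top x_t)^2\ge\sigma^2/(36d)$. This proves (8).

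For either server, Assumption 3 gives $\log(1/\kappa)=o(b)$ and $\kappa^2T/K^4\to\infty$.

Let $P$ be a polynomial of degree at most $K$ with unit norm in $L^2[0,1]$. Expanding in Legendre polynomials gives $P^2\le(K+1)^2$ on $[0,1]$. Since $P^2$ has at most $2K$ monotone pieces, comparing the Riemann sum with the integral gives
$$\sum_tP(\gamma_t)^2\ge T-2K(K+1)^2\ge T/2$$
for all large enough instances. Thus the vector $q=(q_m)$ satisfies $\|q(\gamma)\|\le K+1$ and $\sum_tq(\gamma_t)q(\gamma_t)^\top\succeq(T/2)I$.

Let $\zeta_t=q(\gamma_t)\otimes x_t$, and set
$$U=\sum_t\zeta_t\zeta_t^\top,\qquad\bar U=\sum_t\mathbb E[\zeta_t\zeta_t^\top\mid\mathcal F_{t-1}].$$
By (8), $\bar U\succeq(\kappa T/2)I$. Orthogonality of martingale increments gives
$$\mathbb E\|U-\bar U\|_F^2\le T(K+1)^4,\qquad\mathbb E\Big\|\sum_t\xi_t\zeta_t^\top\Big\|_F^2\le dT(K+1)^2 .$$
By Markov's inequality, with probability at least $1-16(K+1)^4/(\kappa^2T)-1/d=1-o(1)$, we have both
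$$U\succeq\frac{\kappa T}4I\qquad\text{and}\qquad\Big\|\sum_t\xi_t\zeta_t^\top\Big\|_F\le d(K+1)\sqrt T .$$
The least-squares error is $\sigma(\sum_t\xi_t\zeta_t^\top)U^{-1}$. On this event its Frobenius norm is at most $\varepsilon:=4\sigma d(K+1)/(\kappa\sqrt T)=e^{-b/2+o(b)}$. ∎

We will also use a *coarse grid* that is available for every $K$. If $K<70$, take $r=1$ and $\lambda_1=1$, so that $\Gamma\ge1/3$. Otherwise take the grid of Lemma 4(b) with $s=\min\{b/4,K/8\}$, which is eventually admissible because $\log K=o(b)$. In both cases,
$$r=\Omega\big(b\log(1+K/b)\big),\qquad\mu_{\min}(\Gamma)\ge e^{-b/2-o(b)}. \tag{9}$$

### C.2 Proof of Theorem 2

**Construction.** Let $m_j=\max\{0,\lfloor\log_2(R_{jj}/(4n\varepsilon))\rfloor\}$. Create one client for each group $j$, each pair of coordinates $a<a'$, and each $l\in\{1,\dots,m_j\}$.

This client draws a uniform bit $\omega_{j,a,a',l}$. It uses a unit vector $v\in\operatorname{span}(e_a,e_{a'})$ with $v_av_{a'}=2^{-l}\omega_{j,a,a',l}$, which exists because $2^{-l}\le1/2$. This creates $M=\binom d2\sum_jm_j$ clients. If $n>M$, add idle clients. If $n<M$, delete clients and treat their bits as zero. In either case,
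$$(M_j)_{aa'}=\frac1n\sum_{l=1}^{m_j}2^{-l}\omega_{j,a,a',l}.$$

**Decoding.** We work on the event of Lemma 5 and decode in the order $j=r,\dots,1$, as in the nearest-plane algorithm (Babai, 1986). Suppose $(M_{j'})_{aa'}$ is known for all $j'>j$. By (7), the estimate $\hat N_j$ then determines $R_{jj}(M_j)_{aa'}$ up to error $\varepsilon$.

If $m_j\ge1$, the possible values of this quantity are separated by $R_{jj}2^{-m_j}/n\ge4\varepsilon$. Rounding therefore recovers the entry, and with it the bits. If $m_j=0$, the entry is zero.

**Counting.** We have $m_j\ge\log_2(R_{jj}/(8n\varepsilon))$ and $\prod_jR_{jj}^2=\det\Gamma$. Hence
$$M\log2\ge\frac12\binom d2\Big(\log\det\Gamma+(1-o(1))\,rb\Big). \tag{10}$$
It remains to choose the grid.

- For arbitrary $K$, use the coarse grid. By (9) and (10), $M=\Omega(d^2rb)=\Omega(\Lambda_*)$.
- If $K=o(b)$, use Lemma 4(a). Then $r=K$ and $\log\det\Gamma\ge-o(Kb)$, so $M\log2\ge(1-o(1))\,d^2Kb/4$.
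- If $K/b\to\infty$, use Lemma 4(b) with $s=b$ and $\tau=b/\log(K/b)$. Then $r\sim b\log(K/b)/\pi^2$ and $\log(4+8K/\tau)\sim\log(K/b)$. It follows that $\log\det\Gamma\ge-(1/2+o(1))\,rb$, and so
$$M\log2\ge(1-o(1))\frac{d^2rb}8=(1-o(1))\frac{d^2b^2\log(K/b)}{8\pi^2}.$$

For the constant learning rate $\gamma=1$, use one group with $\lambda_1=1$. Then $y_t=M_1x_t+\sigma\xi_t$. This is (7) with $q_1\equiv1$ and $R_{11}=1$, for which the proof of Lemma 5 applies unchanged. The same construction gives $M\log2\ge(1-o(1))\,d^2b/4$. ∎

### C.3 Proof of Theorem 3

Use the coarse grid. By Lemma 5 and (9), with probability $1-o(1)$ the server estimates every entry of every $M_j$ to within
$$\varepsilon/\sqrt{\mu_{\min}(\Gamma)}\le e^{-b/4+o(b)}. \tag{11}$$
In both parts this is enough to recover the off-diagonal entries exactly. We analyze each test with the exact entries, which changes its error probabilities by $o(1)$.

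**(a)** Let $m=\lfloor b/4\rfloor$. Each client draws a tag $(j,a<a',l)$ uniformly from the $M'=rm\binom d2=\Omega(\Lambda_*)$ tags with $1\le l\le m$. It joins group $j$ with a unit vector $v\in\operatorname{span}(e_a,e_{a'})$ satisfying $v_av_{a'}=2^{-l}$. The dataset determines the tag.

The number $n2^m(M_j)_{aa'}$ is an integer, to which a client with tag $(j,a,a',l)$ contributes $2^{m-l}$. By (11), rounding recovers all these integers. The test accepts a tag if the binary digit of weight $2^{m-l}$ in the corresponding integer is 1.

Adding a power of two increases the number of nonzero binary digits by at most one. Thus at most $n$ tags are accepted, and an independent dataset is accepted with probability at most $n/M'$.

A true client flips the digit at its own tag. It is therefore rejected only if the other clients' sum has a 1 there, which has probability at most $n/M'$. The advantage is at least $1-2n/M'-o(1)$.

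**(b)** Each client draws its group uniformly, and draws $v_i$ uniformly from $\{\pm d^{-1/2}\}^d$. Let $\chi_i=(d\,v_{ia}v_{ia'})_{a<a'}$. Its $\binom d2$ coordinates are uncorrelated uniform signs. By (11), rounding recovers the integer vector $\sum_{i\text{ in group }j}\chi_i$ for every $j$.

We use the standard tracing test (Dwork et al., 2015). Given a candidate with group $j$ and sign vector $\chi$, accept if
$$\Big\langle\chi,\sum_{i\text{ in group }j}\chi_i\Big\rangle\ge\frac12\binom d2 .$$
A true member contributes $\binom d2$ to this statistic. Conditionally on the candidate, every other client contributes an independent term with mean zero and variance $\binom d2/r$. By Chebyshev's inequality, both error probabilities are at most $4n/(r\binom d2)$. This is $o(1)$ when $n=o(\Lambda_*/b)$. ∎

## D Proof of Proposition 1

Take $\rho_t=0$ and $\sigma=\big(C_1ndT\sqrt{2\log(8dT)}\big)^{-1}$ for a large absolute constant $C_1$. With probability at least $3/4$, every coordinate of every $n\sigma\xi_t$ is at most $1/(C_1dT)$ in absolute value. Call this event $\mathcal E$. It is independent of the data and the shuffles.

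In both parts, client 1 holds at least $(d-1)T$ independent uniform signs. We show that each can be guessed from $\mathcal T$ with probability at least $0.6$. By Fano's inequality, each sign then has mutual information at least $1/50$ with $\mathcal T$. Since the signs are independent, $I(D_1;\mathcal T)\ge(d-1)T/50$.

**(a)** Use the loss $\frac12\|x-z\|^2$ and batch size one. Client 1 holds the examples
$$z_k=\Big(\frac k{2T},\ \frac{\omega_k}{2\sqrt d}\Big),\qquad k=1,\dots,T,$$
where the $\omega_k\in\{\pm1\}^{d-1}$ are uniform. All other clients hold zeros.

With $\gamma=1$, a pass ends at the last example visited. Hence $n(x_t-y_t)=z_{k_t}-n\sigma\xi_t$, where the indices $k_t$ are independent and uniform. On $\mathcal E$, rounding recovers $k_t$ and $\omega_{k_t}$ in every round.

Each index appears with probability at least $1-1/e$, and we guess at random for the others. Each sign is therefore guessed correctly with probability at least $\frac34(1-\frac1{2e})>0.6$.

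**(b)** The server sends $x_t=(t/T)e_1$ with $\theta_1=1$. Fix a smooth radial function $\chi$ that equals 1 near the origin and is supported in the open ball of radius $1/2$. Client 1 has the loss
$$\tfrac14\|x\|^2+\delta\sum_{t=1}^T\chi\big(T(x-x_t)\big)\,\omega_t^\top(x-x_t),$$
where the $\omega_t\in\{\pm1\}^d$ are uniform. All other clients have the loss $\frac14\|x\|^2$.

The summands have disjoint supports, so the perturbation has Hessian norm at most $C_0\delta T\sqrt d$ for an absolute constant $C_0$. With $\delta=1/(4C_0T\sqrt d)$, the loss is convex and 1-smooth.

Finally, $n(y_t-x_t/2)=\delta\omega_t+n\sigma\xi_t$. If $C_1>4C_0$, all the signs are recovered on $\mathcal E$. ∎
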